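\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sface}{SF\text{-}ACE}

\title{\bf Second Primary Tumors Make Equality of Subtype-Specific Hazard Ratios Testable under Unmeasured Common Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtypes of a disease share unmeasured causes, and these distort the hazard ratios by which an exposure's effects on the subtypes are compared. We ask when equality of the individual-level ratios can still be tested. We assume proportional hazards, log-linear in one time-fixed continuous dose with a known assignment density. Baseline hazards may vary arbitrarily over people, subtypes and ages. Against alternatives with bounded cumulative hazards in which the exposure raises the hazard of every subtype, there are three regimes. From first diagnoses, no valid test has power above its level. Suppose one also records whether a second primary tumor occurs, and the first diagnosis changes later hazards by unknown, dose-free factors that preserve a known fraction of susceptibility. Then the smallest detectable difference in log hazard ratios is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. If the first diagnosis leaves the hazards unchanged, the subtypes of the first two tumors identify every hazard ratio through a linear equation, and the rate is $n^{-1/2}$. In this last case, with monotone and conditionally independent pathways, the same data identify the subtype-free average causal effect of an infinitesimal dose increase, without subtype monotonicity.
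\end{abstract}

\section{Introduction}

Molecular classification has split many cancers into subtypes. A basic question about any risk factor is whether it acts on all of them equally. The usual analysis estimates a regression coefficient for each subtype and tests whether the coefficients agree (Wang et al., 2016).

This analysis lacks a clear causal meaning when the subtypes have unmeasured common causes (Nevo et al., 2021). The exposure removes susceptible people from the risk set, and it can do so unevenly across subtypes. Sasson et al.\ (2022) responded with a new estimand, the subtype-free average causal effect ($\sface$). It is identified if the exposure never prevents a tumor or changes its subtype. Otherwise it depends on probabilities of subtype switching, which they vary in a sensitivity analysis. They leave continuous exposures and event times for future work.

In this paper we return to the underlying question. Can data show that an exposure multiplies a person's hazards of different subtypes by different factors, when nothing is assumed about the distribution of the common causes? We answer it for a proportional hazards model, log-linear in one time-fixed continuous dose whose assignment density is known. Tests must be valid for every distribution of the individual baseline hazard curves. Power is measured against alternatives with positive coefficients and bounded cumulative hazards.

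First diagnoses are of no use against these alternatives, even for a rare disease and a randomized exposure. This follows quickly from a classical property of stable frailties. Our main finding is that one more binary observation per case almost restores the parametric rate: whether the patient develops a second primary tumor. The first diagnosis may change later hazards in an unknown way that differs between people. It must only act independently of the dose and leave a known fraction of susceptibility in place. We show that the optimal separation rate is then $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$.

When the first diagnosis does not change later hazards, the selection bias has an exact expression in terms of double primaries. This gives a closed-form root-$n$ estimator. With monotone, conditionally independent pathways, it also identifies the $\sface$ and the net subtype switching caused by an infinitesimal dose increase.

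Section 2 describes the problem and Section 3 the model. Section 4 reviews earlier work. Section 5 gives the results, Section 6 applies two of them to published estimates, and Section 7 discusses limitations. Proofs are in the Appendix.

\section{Problem description}

Sasson et al.\ (2022) studied smoking and two subtypes of colorectal cancer, defined by microsatellite instability (MSI). Their doubly robust risk ratio estimates were 1.26 for non-MSI-high tumors and 1.48 for MSI-high tumors.

Suppose these numbers had no sampling error. Smoking might act more strongly on the MSI-high pathway. Alternatively, it might multiply both hazards by about 1.48, while many non-MSI-high tumors arise in a small group who would fall ill with or without smoking. Rarity of the disease does not exclude the second explanation, because the group can be as rare as the disease.

The explanations differ in what happens next. A person whose first tumor was nearly inevitable should often develop another. Cancer registries record such second primaries, and we determine how much they reveal.

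\section{Preliminaries}

A dose $a\in[0,1]$ is fixed at baseline, and follow-up covers $[0,\tau]$. There are $K\ge2$ subtypes. Under dose $a$, let $Y(a)$ and $Z(a)$ be the subtypes of the first and second primary tumors, with $0$ meaning none. Write
\[
\pi_k(a)=\Pr\{Y(a)=k\},\quad \pi_{jk}(a)=\Pr\{Y(a)=j,Z(a)=k\},\quad g(a)=\Pr\{Z(a)\ne0\},
\]
and $\pi_+=1-\pi_0$. Thus $\pi_{k0}$ is the probability of a solitary tumor of subtype $k$. Sums over subtypes run from $1$ to $K$. A random element $U$ collects the measured confounders $X$ and all unmeasured causes.

\begin{assumption}[Proportional hazards]\label{ph}
Given $U$, under dose $a$ the hazard at time $t$ of a first diagnosis of subtype $k$ is $e^{\beta_ka}h_k(t)$. After a first diagnosis of subtype $j$ at time $s$, the hazard of a second primary of subtype $k$ is $e^{\beta_ka}\kappa_{jk}(s,t)h_k(t)$. The nonnegative functions $h_k$ and $\kappa_{jk}$ are determined by $U$ and do not depend on $a$. Cumulative hazards are almost surely finite.
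\end{assumption}

Put $H_k(t)=\int_0^th_k$, $H(t)=\sum_kH_k(t)$ and $\bar H=H(\tau)$. We assume no common shape for the curves $h_k$, no independence between them, and no moments. The effect is \emph{homogeneous} if $\beta_1=\dots=\beta_K$.

\begin{assumption}[Design]\label{design}
The $n$ participants are i.i.d.\ and fully followed. Each shows the potential history for their dose $A$. Given $X$, the dose is independent of $U$ and the potential histories, and has a known density $e(a\mid X)\ge e_0>0$ on $[0,1]$.
\end{assumption}

We write $W=1/e(A\mid X)$, $Y=Y(A)$ and $Z=Z(A)$. The multipliers $\kappa_{jk}$ describe treatment, surveillance and other consequences of the first diagnosis. We consider a weak and a strong restriction on them.

\begin{assumption}[Persistence]\label{persist}
There is a known $\kappa_0\in(0,1]$ such that, for every $j$ and $s$,
\[
\Pr\{\kappa_{jk}(s,t)\ge\kappa_0\text{ for all $k$ and all }t>s\mid h_1,\dots,h_K\}\ge\kappa_0 .
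\]
\end{assumption}

\begin{assumption}[No carry-over]\label{nocarry}
All multipliers $\kappa_{jk}$ equal one.
\end{assumption}

Persistence allows surgery to remove much of the tissue at risk. It also allows some patients to die, which sets their multipliers to zero. It covers paired organs, or twins, that share their baseline hazards and dose and fall ill independently given these. The pair is then the unit and $\kappa_{jk}=1/2$.

\section{Review of existing approaches}

\subsection{Frailty models for first events}

Elbers and Ridder (1982) identified proportional hazards models with a time-constant frailty of finite mean. Heckman and Honor\'e (1989) and Abbring and van den Berg (2003) gave identification results for competing risks. Without a tail condition, a positive stable frailty rescales the coefficients and leaves the observed law unchanged (Hougaard, 1986; Ridder, 1990). Part (a) of our theorem applies that construction to each subtype. Ishwaran (1996) showed how attainable rates in Weibull mixtures depend on moment constraints. Post et al.\ (2022) formalize the selection bias of hazard ratios, and Liu (2026) derives identified sets for individual-level hazards.

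\subsection{Repeated events and double primaries}

Repeated spells remove the need for moment conditions when the frailty is constant across spells (Honor\'e, 1993; Abbring and van den Berg, 2003). Proportional rate models allow general frailty processes, but use the whole event history, and their coefficients need not be the individual-level ones when events change later hazards (Lin et al., 2000). Separating such changes from heterogeneity is an old problem (Heckman and Borjas, 1980).

Begg (2011) proposed using double primaries to measure how far the risks of different subtypes vary independently across people. Stensrud (2017) used twin data to correct hazard ratios within parametric frailty families. We share with both the idea that a replicate reveals susceptibility. To our knowledge, no earlier result identifies these coefficients from two events, or gives the optimal rate for comparing them, when the frailty is an arbitrary stochastic process.

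\section{Testing etiologic heterogeneity}

Fix $0<\beta_*<B$ and $M\ge2K$. The null hypothesis $\cH_0$ contains all models that satisfy Assumptions \ref{ph}--\ref{persist} and have a common coefficient $b\in[-B,B]$. The alternative $\cH_1(\rho)$ contains all models that satisfy the same assumptions and
\[
\beta_k\in[\beta_*,B],\quad \bar H\le M,\quad \kappa_{jk}\le M,\quad \E H_k(\tau)\ge1/M,\quad \max_{j,k}|\beta_j-\beta_k|\ge\rho .
\]
The bound $M$ concerns power only. A test has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\cH_0$. Let $\ell(y)=\log y/\log\log y$.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] A level-$\alpha$ test that uses only $X$, $A$ and the time and subtype of the first diagnosis has power at most $\alpha$ at every model with all $\beta_k\in(0,B]$. This remains true if its level is required only at null models in which $\bar H$ has some finite bound.
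\item[(b)] There are constants $0<c<C$ for which the following hold.
\begin{enumerate}
\item[(i)] A test using only $W$, $A$, $Y$ and $\I\{Z\ne0\}$ has level $\alpha$ for every $n$, and its power tends to one uniformly on $\cH_1(n^{-1/2}e^{C\ell(n)})$. It is also consistent against each fixed model with positive coefficients, not all equal, and $0<\E H_k(\tau)<\infty$ for all $k$.
\item[(ii)] Every level-$\alpha$ test, even one using the times and subtypes of both diagnoses, has worst-case power at most $\alpha+o(1)$ on $\cH_1(n^{-1/2}e^{c\ell(n)})$.
\end{enumerate}
\item[(c)] Add Assumption \ref{nocarry} to both hypotheses. A level-$\alpha$ test using $W,A,Y,Z$ has power tending to one uniformly on $\cH_1(\rho_n)$ if $\sqrt n\rho_n\to\infty$. If $\sqrt n\rho_n\to0$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Interpretation}

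Part (a) concerns valid testing, so it does not contradict identification under a finite frailty mean. Null models with bounded frailty come arbitrarily close to each alternative. By parts (b) and (c), second primaries remove this obstacle, and ignorance of what the first diagnosis does costs a factor smaller than every power of $n$.

If the common coefficient is unrestricted, even associations of opposite signs can come from a homogeneous effect.

\begin{proposition}\label{dense}
Let $p$ and $p'$ be distributions on $\{0,\dots,K\}$ with $p'_0\le p_0$. There are homogeneous models, with $b\to\infty$, in which the laws of $Y(0)$ and $Y(1)$ tend to $p$ and $p'$.
\end{proposition}

These are all the pairs of laws allowed by the disease monotonicity assumption of Sasson et al.\ (2022), under which the exposure never prevents the disease.

\subsection{Identifiability and estimation without carry-over}

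\begin{proposition}\label{identity}
Under Assumptions \ref{ph} and \ref{nocarry}, for coefficients of any sign,
\begin{equation}\label{key}
\pi_k'(a)=\beta_k\pi_k(a)-\sum_j\beta_j\pi_{jk}(a),\qquad k=1,\dots,K.
\end{equation}
If every subtype has positive risk, this system has a unique solution $\beta$ at each dose. Both statements remain true if $e^{\beta_ka}$ is replaced by any positive differentiable function $r_k(a)$, and $\beta_k$ by $r_k'(a)/r_k(a)$.
\end{proposition}

The first term of \eqref{key} counts the extra subtype-$k$ tumors that a higher dose produces. The second counts the subtype-$k$ tumors that cease to be first because an extra tumor precedes them. The common causes act only through probabilities that can be observed. The identity is related to the formula of Robbins (1956) for Poisson mixtures, and to the attenuation formula of Neuhaus et al.\ (1991) for clustered logistic regression.

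For estimation we integrate by parts, as in Stoker (1986). Let $w(a)=a(1-a)$ and, for $\theta\in\mathbb R^K$, put
\begin{equation}\label{psi}
\psi_k(\theta)=W\Big[\{w'(A)+\theta_kw(A)\}\I\{Y=k\}-w(A)\sum_j\theta_j\I\{Y=j,Z=k\}\Big].
\end{equation}
Let $\bar\psi$ be the sample mean of $\psi$, and let $\hat\beta$ solve the linear system $\bar\psi(\hat\beta)=0$. Under Assumptions \ref{ph}, \ref{design} and \ref{nocarry}, with positive risks, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with the usual sandwich covariance (Section A.2).

\subsection{Relaxing no carry-over}

Under persistence alone, \eqref{key} can fail. We then compare whole dose--response curves. For two models define
\[
d(P,\tilde P)=\max_{f\in\{\pi_1,\dots,\pi_K,g\}}\ \sup_{0\le a\le1}\Big|\int_0^a(f-\tilde f)\Big|.
\]
Each $f$ is the probability of an event. If $\xi_i$ indicates that event for participant $i$, then $n^{-1}\sum_iW_i\xi_i\I\{A_i\le a\}$ is unbiased for $\int_0^af$. Let $\hat d(\tilde P)$ be the distance obtained with these estimates. The test in part (b) rejects when
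\begin{equation}\label{test}
\inf_{\tilde P\in\cH_0}\hat d(\tilde P)>\frac{2(K+1)}{\alpha e_0\sqrt n}.
\end{equation}
Its power rests on the following bound.

\begin{proposition}\label{sep}
There are positive constants $c_1,C_1,\delta_0$ with the following property. Let $P\in\cH_1(0)$, let $\tilde P\in\cH_0$ have common coefficient $b$, and put $\delta=\max_k|\beta_k-b|$. Then
\[
d(P,\tilde P)\ge\delta e^{-C_1\ell(1/\delta)}\ \text{ if }0<\delta\le\delta_0,\qquad d(P,\tilde P)\ge c_1\ \text{ if }\delta>\delta_0 .
\]
Also, each fixed model with positive coefficients, not all equal, and $0<\E H_k(\tau)<\infty$ for all $k$, is at positive distance from $\cH_0$.
\end{proposition}

The proof treats high-order derivatives of the curves as probabilities of very high susceptibility, as in the real inversion formula for Laplace transforms (Feller, 1971, Chapter XIII). If $b$ is too small for some subtype, one of these probabilities becomes negative. If $b$ is too large, they imply more second primaries than occur.

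\subsection{A sensitivity analysis for binary exposures}

A simple inequality needs only two doses. Let $AF=1-\pi_+(0)/\pi_+(1)$ and $AF_k=1-\pi_k(0)/\pi_k(1)$ be the attributable fractions. Let $\sigma=g(1)/\pi_+(1)$ be the proportion of cases under exposure who develop a second primary.

\begin{proposition}\label{binary}
Under Assumptions \ref{ph} and \ref{persist}, with positive risks, a homogeneous effect with $b\ge0$ implies
\[
AF\ge(1-\sigma/\kappa_0^2)\max_kAF_k .
\]
For $\kappa_0=1$, the factor $1-\sigma$ cannot be improved.
\end{proposition}

\subsection{Subtype switching and the $\sface$}

For doses $a<a'$, the $\sface$ for subtype $k$ compares the risks of that subtype under $a'$ and $a$, among people with $Y(a),Y(a')\in\{0,k\}$. We write $\sface_D^{(k)}$ for the difference and $\sface_{RR}^{(k)}$ for the ratio. These involve two doses in one person, so they need a further assumption.

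\begin{assumption}[Separate monotone pathways]\label{path}
The first diagnosis is the earliest of the onset times $T_k(a)\in[0,\tau]\cup\{\infty\}$. Each $T_k(a)$ is nonincreasing in $a$. Given $U$, the $K$ processes $T_k(\cdot)$ are independent and $\Pr\{T_k(a)>t\mid U\}=\exp\{-e^{\beta_ka}H_k(t)\}$.
\end{assumption}

This implies disease monotonicity but allows switching in every direction. It does not specify the joint law of $T_k(a)$ and $T_k(a')$.

\begin{proposition}\label{sf}
Suppose Assumptions \ref{ph}, \ref{nocarry} and \ref{path} hold and all risks are positive. As $\epsilon=a'-a\downarrow0$, with probabilities evaluated at $a$,
\[
\frac{\sface_D^{(k)}}{\epsilon}\to\frac{\beta_k\pi_{k0}}{\pi_0+\pi_k},\qquad
\frac{\sface_{RR}^{(k)}-1}{\epsilon}\to\frac{\beta_k\pi_{k0}}{\pi_k}.
\]
The probability of switching into subtype $k$, minus that of switching out of it, is $\epsilon\sum_j(\beta_k\pi_{kj}-\beta_j\pi_{jk})+o(\epsilon)$. For any $a<a'$,
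\begin{equation}\label{switch}
\Pr\{Y(a)\notin\{0,k\},\ Y(a')=k\}\le\pi_k(a')-\pi_{k0}(a').
\end{equation}
\end{proposition}

By Proposition \ref{identity}, all three first-order terms are identified under Assumption \ref{design}. On the ratio scale, the slope of the $\sface$ is $\beta_k$ times the proportion of subtype-$k$ cases whose tumor stays solitary. Hence the $\sface$s can differ between subtypes even when the hazard ratios agree.

\section{Illustration}

Sasson et al.\ (2022) report 161.3 and 37.2 excess cases per 100,000 for the two subtypes. With the risk ratios in Section 2, these correspond to risks that rise from about 620 to 782 and from 78 to 115 per 100,000. We treat the figures as exact for illustration, although their confidence intervals are wide.

They give $AF\approx0.22$ and $AF_2\approx0.32$. By Proposition \ref{binary}, a homogeneous effect requires $\sigma$ to be at least about $0.32\kappa_0^2$. If the first diagnosis does not lower later hazards, nearly a third of smokers with colorectal cancer would need a second primary within follow-up.

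Their test on the difference scale rejected once at least 4\% of non-MSI-high cases were assumed to switch subtype. Under Assumptions \ref{ph}, \ref{nocarry} and \ref{path}, inequality \eqref{switch} shows that this requires a second primary in about $0.04\times620/115\approx22\%$ or more of smokers with MSI-high tumors. Follow-up of cases could check both requirements.

\section{Discussion}

In the model studied here, the testability of etiologic heterogeneity depends on what is recorded after the first diagnosis. Second primaries take the place of all assumptions on the distribution of the common causes.

Several restrictions remain. The common causes may not modify the hazard ratios, and the consequences of the first diagnosis may not depend on the dose. Part (b) of Theorem \ref{main} relies on exact log-linearity. Its two constants are not matched, and we make no claim about the small-sample power of test \eqref{test}. Assumption \ref{path} excludes a single precursor lesion whose subtype the exposure can change. For a finite dose contrast we bound switching but do not identify it. Estimated assignment densities, censoring and missing subtypes need further work.

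\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbring, J. H. and G. J. van den Berg (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B} 65, 701--710.
\item Begg, C. B. (2011). A strategy for distinguishing optimal cancer subtypes. \emph{Int. J. Cancer} 129, 931--937.
\item Elbers, C. and G. Ridder (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Heckman, J. J. and G. J. Borjas (1980). Does unemployment cause future unemployment? \emph{Economica} 47, 247--283.
\item Heckman, J. J. and B. E. Honor\'e (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
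\item Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Rev. Econ. Stud.} 60, 241--246.
\item Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika} 73, 387--396.
\item Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.} 24, 1572--1585.
\item Kaas, R. and J. M. Buhrman (1980). Mean, median and mode in binomial distributions. \emph{Stat. Neerl.} 34, 13--18.
\item Lin, D. Y., L. J. Wei, I. Yang, and Z. Ying (2000). Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Stat. Soc. B} 62, 711--730.
\item Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
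\item Neuhaus, J. M., J. D. Kalbfleisch, and W. W. Hauck (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. \emph{Int. Stat. Rev.} 59, 25--35.
\item Nevo, D., S. Ogino, and M. Wang (2021). Reflection on modern methods: causal inference considerations for heterogeneous disease etiology. \emph{Int. J. Epidemiol.} 50, 1030--1037.
\item Post, R., E. van den Heuvel, and H. Putter (2022). The built-in selection bias of hazard ratios formalized. arXiv:2210.16550.
\item Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Rev. Econ. Stud.} 57, 167--181.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1, 157--163.
\item Sasson, A., M. Wang, S. Ogino, and D. Nevo (2022). The subtype-free average causal effect for heterogeneous disease etiology. arXiv:2206.00209.
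\item Stensrud, M. J. (2017). Interpreting hazard ratios: insights from frailty models. arXiv:1701.06014.
\item Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54, 1461--1481.
\item Wang, M., D. Spiegelman, A. Kuchiba, et al. (2016). Statistical methods for studying disease subtype heterogeneity. \emph{Stat. Med.} 35, 782--800.
\item Wu, Y. and P. Yang (2020). Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17, 402--586.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

Section A.1 treats first diagnoses, and Section A.2 the model without carry-over. Sections A.3--A.5 prove the results under persistence and the lower bounds. Section A.6 treats the $\sface$. Constants $c,C>0$, including those in $O(\cdot)$, may change between lines. They depend only on $K,\beta_*,B,M,\kappa_0,e_0$ and $\alpha$.

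\section{Proofs}

With $r_k=e^{\beta_ka}$, Assumption \ref{ph} gives
\begin{equation}\label{rep}
\pi_k=r_k\Phi_k(r),\qquad \pi_{jk}=r_jr_k\Phi_{jk}(r),\qquad g=\sum_{j,k}\pi_{jk},
\end{equation}
for $j,k\ge1$, where
\begin{align*}
\Phi_k(r)&=\E\int_0^\tau h_k(t)\exp\Big\{-\sum_lr_lH_l(t)\Big\}dt,\\
\Phi_{jk}(r)&=\E\iint_{s<t}h_j(s)\kappa_{jk}(s,t)h_k(t)\exp\Big[-\sum_lr_l\Big\{H_l(s)+\int_s^t\kappa_{jl}(s,y)h_l(y)dy\Big\}\Big]ds\,dt .
\end{align*}
These are Laplace transforms of positive measures. They are finite for all positive $r$, since the left sides of \eqref{rep} are probabilities. Hence they are analytic wherever all $\operatorname{Re}r_l>0$. In $\cH_1(0)$ the measures have mass at most $M^3$ and support in $[0,M^2]^K$.

\subsection{Proofs of Theorem \ref{main}(a) and Proposition \ref{dense}}

Let $b=\max_k\beta_k$ and $\gamma_k=\beta_k/b\in(0,1]$. Take mutually independent positive stable variables $V_k$, independent of $(U,A)$, with $\E e^{-zV_k}=\exp(-z^{\gamma_k})$. Define a null model with common coefficient $b$, multipliers one, and cumulative hazards $\tilde H_k=V_kH_k^{1/\gamma_k}$.

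Given $(U,V)$, its first diagnosis is distributed as the earliest of independent times with survival functions $\exp\{-e^{ba}\tilde H_k(t)\}$. After averaging over $V$, these times are still independent given $U$, with survival functions $\exp\{-e^{\beta_ka}H_k(t)\}$. The two models therefore give the same first-diagnosis data, and the power equals a null rejection probability.

Now set all hazards to zero for people with $\sum_k\tilde H_k(\tau)>v$. This gives bounded null models that converge in total variation as $v\to\infty$, which proves the second claim.

For Proposition \ref{dense}, choose $U=(J_0,J_1)$ with marginal laws $p,p'$ such that $J_0\ne0$ implies $J_1\ne0$. If $J_1\ne0$, give subtype $J_1$ cumulative baseline hazard $e^{-b/2}$ in the first half of follow-up. If $J_0\ne0$, give subtype $J_0$ cumulative baseline hazard $b$ in the second half. Let all other hazards vanish. Then $\Pr\{Y(a)=J_a\}\to1$ for $a=0,1$ as $b\to\infty$. \qed

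\subsection{Proofs of Proposition \ref{identity} and the upper bound in Theorem \ref{main}(c)}

If all multipliers equal one, integration over $s$ gives
\[
\Phi_{jk}(r)=\E\int_0^\tau H_j(t)h_k(t)e^{-\sum_lr_lH_l(t)}dt=-\frac{\partial\Phi_k}{\partial r_j}(r).
\]
The chain rule applied to \eqref{rep} yields \eqref{key}, also for general $r_k(a)$.

Write \eqref{key} as $\pi'=\Gamma\beta$, with $\Gamma_{kj}=\pi_k\I\{j=k\}-\pi_{jk}$. For $v\in\mathbb R^K$,
\begin{equation}\label{dom}
\|\Gamma v\|_1\ge\sum_k\pi_k|v_k|-\sum_{j,k}\pi_{jk}|v_j|=\sum_j\pi_{j0}|v_j| .
\end{equation}
Moreover
\begin{equation}\label{solitary}
\pi_{j0}=\E\big[r_jH_j(\tau)e^{-\sum_lr_lH_l(\tau)}\big],
\end{equation}
which is positive when $\pi_j>0$. So $\Gamma$ is invertible, and Proposition \ref{identity} follows.

Let $\bar\Gamma=\int_0^1w\Gamma$. It satisfies \eqref{dom} with $\int w\pi_{j0}$ in place of $\pi_{j0}$. By Assumption \ref{design} and integration by parts,
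\[
\E\psi(\theta)=\int_0^1w'\pi+\bar\Gamma\theta=\bar\Gamma(\theta-\beta).
\]
The function $\psi$ is affine in $\theta$ with bounded coefficients. Therefore $\sqrt n(\hat\beta-\beta)$ has a centered normal limit with covariance $\bar\Gamma^{-1}\operatorname{Var}\{\psi(\beta)\}\bar\Gamma^{-\top}$.

Let $C_2$ be a deterministic bound on $\|\psi(b\mathbf 1)\|_2$ for $|b|\le B$. Reject when $\min_{|b|\le B}\|\bar\psi(b\mathbf 1)\|_2>C_2/\sqrt{\alpha n}$. Chebyshev's inequality gives level $\alpha$. On $\cH_1(\rho)$, \eqref{solitary} is bounded below, so $\|\E\psi(b\mathbf 1)\|_2\ge c\rho$ for every $b$. The sampling error is $O_p(n^{-1/2})$, uniformly in $|b|\le B$ and in the model. The power claim follows. \qed

\subsection{Inequalities implied by homogeneity}

In a homogeneous model, regard $\pi_k$ and $g$ as functions of $x=e^{ba}$, defined for all $x>0$ by \eqref{rep} with $r=x\mathbf 1$. Put
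\[
D_Nf(x)=(-x)^Nf^{(N)}(x)/N! .
\]

\begin{lemma}\label{ineq}
In a homogeneous model satisfying Assumptions \ref{ph} and \ref{persist}, $|\pi_k|\le|x|/\operatorname{Re}x$ and $|g|\le(|x|/\operatorname{Re}x)^2$ on $\operatorname{Re}x>0$. For $x>0$, $0<q\le1$, $N\ge0$ and $L=\lceil(N+2)/\kappa_0\rceil$,
\begin{gather}
\pi_k(qx)\ge q\pi_k(x),\qquad \pi_+(x)-\pi_+(qx)\ge(1-q)\{\pi_+(x)-g(x)/\kappa_0^2\},\label{low}\\
D_L(\pi_k/x)\ge0,\qquad xD_N(g/x^2)\ge\tfrac12\kappa_0(N+1)D_L(\pi_+/x).\label{high}
\end{gather}
\end{lemma}

\begin{proof}
Each $\pi_k/x$ is the Laplace transform of a positive measure, and their sum is $\E\int_0^{\bar H}e^{-xu}du$. This gives the bound on $|\pi_k|$ and the first inequalities in \eqref{low} and \eqref{high}.

Let $R_j(s)=\sum_k\int_s^\tau\kappa_{jk}(s,t)h_k(t)dt$. Then
\begin{equation}\label{g}
g(x)=\E\sum_j\int_0^\tau xe^{-xH(s)}h_j(s)\{1-e^{-xR_j(s)}\}ds=x^2\int_0^\infty e^{-xu}m(u)du,
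\end{equation}
where
\[
m(u)=\E\sum_j\int_0^\tau h_j(s)\I\{H(s)<u\le H(s)+R_j(s)\}ds\le u .
\]
This gives the bound on $|g|$.

Given the baseline hazards, $R_j(s)\ge\kappa_0\{\bar H-H(s)\}$ with probability at least $\kappa_0$. Since $1-e^{-\kappa_0y}\ge\kappa_0(1-e^{-y})$, the first expression in \eqref{g} gives
\[
g(x)\ge\kappa_0^2\big\{\pi_+(x)-\E(x\bar He^{-x\bar H})\big\}.
\]
Together with $e^{-qz}-e^{-z}\ge(1-q)ze^{-z}$, this proves the rest of \eqref{low}.

On the same event, $H(s)+R_j(s)\ge\kappa_0\bar H$. Hence $m(u)\ge\kappa_0u\Pr(\kappa_0\bar H>u)$. Let $Q_i(y)=\Pr\{\mathrm{Poisson}(y)\ge i\}$. We have $D_ie^{-xu}=(xu)^ie^{-xu}/i!$ and $\int_0^yz^ie^{-z}dz/i!=Q_{i+1}(y)$. Therefore
\[
D_L(\pi_+/x)=\frac{\E Q_{L+1}(x\bar H)}{x},\qquad
D_N(g/x^2)\ge\frac{\kappa_0(N+1)}{x^2}\,\E Q_{N+2}(\kappa_0x\bar H).
\]
Thinning a Poisson count shows that
\[
Q_{N+2}(\kappa_0y)\ge\Pr\{\mathrm{Bin}(L+1,\kappa_0)\ge N+2\}\,Q_{L+1}(y).
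\]
A binomial variable reaches the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). As $(L+1)\kappa_0\ge N+2$, this proves \eqref{high}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{binary}]
Take $x=e^b$ and $q=e^{-b}$ in \eqref{low}. Then $AF_k\le1-q$ and $AF\ge(1-q)(1-\sigma/\kappa_0^2)$. This proves the claim when $\sigma\le\kappa_0^2$. Otherwise it holds because $\max_kAF_k\ge AF\ge0$.

For sharpness, take multipliers one, $b>0$ and $\sigma_*\in(0,1)$. Give a fraction $\epsilon\sigma_*$ of people cumulative hazard $1/\epsilon$ for subtype 1 only. Give the rest cumulative hazard $q\epsilon(1-\sigma_*)$, divided equally among the other subtypes. As $\epsilon\to0$, we get $\sigma\to\sigma_*$, $\max_kAF_k\to1-q$ and $AF\to(1-q)(1-\sigma_*)$.
\end{proof}

\subsection{Proofs of Proposition \ref{sep} and Theorem \ref{main}(b)(i)}

Steps 1--3 treat small $\delta$, so that $b\ge\beta_*/2$. Use the variable $x=e^{ba}\in[1,R]$, $R=e^b$, for both models. Put $\eta_k=1-\beta_k/b$ and $\mu_k=\E H_k(\tau)$. Then $r_k=x^{1-\eta_k}$ and $\max_k|\eta_k|=\delta/b$. Choose
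\[
N=\lceil3\ell(1/\delta)\rceil,\qquad L=\lceil(N+2)/\kappa_0\rceil .
\]
As $\delta\to0$, we have $1/N!\le\delta^2$ eventually, and $C^L=\delta^{-o(1)}$ for each fixed $C$.

\emph{Step 1: derivatives under the alternative.} Let $\Omega$ be the set of complex points within $1/2$ of $[1,e^B]$. On $\Omega$, $r_k=x(1-\eta_k\log x)+O(\delta^2)$. Taylor expansion of \eqref{rep} gives
\[
\frac{\pi_k}{x}=\Phi_k(x\mathbf 1)-\Big\{\eta_k\Phi_k(x\mathbf 1)+x\sum_j\eta_j\partial_j\Phi_k(x\mathbf 1)\Big\}\log x+O(\delta^2),
\]
and a similar formula for $g/x^2=\sum_{j,k}x^{-\eta_j-\eta_k}\Phi_{jk}(r)$. Thus each of these functions has the form
\[
f=f_0-f_1\log x+O(\delta^2)\quad\text{on }\Omega,
\]
with $f_0,f_1$ entire. The underlying measures have bounded mass and support, so the $j$th Taylor coefficients of $f_0$ and $f_1$ at zero are at most $C^{j+1}/j!$ and $\delta C^{j+1}/j!$ in modulus. For $f=\pi_k/x$ we have $f_1(0)=\mu_k\eta_k$.

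Let $i\in\{N,L\}$. The operator $D_i$ removes the terms of $f_0$ of degree below $i$. The terms of $f_0$ and $f_1$ of degree at least $i$ sum to $O(C^i/i!)$ on $\Omega$. By Cauchy's estimate, these terms and the remainder contribute at most $C^i(\delta^2+1/i!)=O(\delta/N^2)$ to $D_if$ on $[1,R]$. For $j<i$,
\[
D_i(-x^j\log x)=(-x)^j\,\frac{j!\,(i-j-1)!}{i!}.
\]
The term $j=0$ contributes $f_1(0)/i$. For $1\le j<i$ we have $i!/(i-j-1)!\ge i(i-1)(j-1)!$, so the other terms sum to $O(\delta/i^2)$. Consequently, uniformly on $[1,R]$,
\begin{equation}\label{alt}
D_L(\pi_k/x)=\frac{\mu_k\eta_k}{L}+O(\delta/N^2),\qquad D_N(g/x^2)=O(\delta/N).
\end{equation}

\emph{Step 2: transfer to the null model.} Let $\omega$ be the probability density on $[1,R]$ proportional to $\{(x-1)(R-x)\}^{L+1}$. Since $R-1$ is bounded below, this polynomial has modulus at most $C^L$ on $\Omega$. Let $\Delta$ be $\pi_k-\tilde\pi_k$ or $g-\tilde g$, and let $p\in\{1,2\}$ and $i\le L$. Integrating by parts $i$ times gives
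\[
\int_1^R\omega\,D_i(\Delta/x^p)\,dx=\int_0^1v\Delta\,da,\qquad v=b\,x^{1-p}\,\frac{(x^i\omega)^{(i)}}{i!}.
\]
The function $v$ vanishes at both ends, and Cauchy's estimate gives $|dv/da|\le C^L$. One more integration by parts bounds the integral in modulus by $\varepsilon=C^Ld(P,\tilde P)$.

\emph{Step 3: comparison.} The null curves satisfy \eqref{high}. There we may replace the factor $x$ by $R$, since $D_N(\tilde g/x^2)\ge0$. Average both inequalities against $\omega$, and apply Step 2 and \eqref{alt}. As $L\le CN$, the two inequalities give, in turn,
\[
\mu_k\eta_k\ge-C(\delta/N+N\varepsilon)\quad\text{for every }k,\qquad
\sum_k\mu_k\eta_k\le C(\delta/N+N\varepsilon).
\]
Together they bound every $|\mu_k\eta_k|$. Since $\mu_k\ge1/M$, we obtain $\delta\le C(\delta/N+N\varepsilon)$. For $\delta_0$ small enough, $C/N\le1/2$. Hence $d(P,\tilde P)\ge\delta C^{-N}$, which is the first bound.

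\emph{Step 4: separated coefficients.} Suppose that a sequence of pairs has $\delta>\delta_0$ and $d\to0$. Pass to a subsequence on which $\beta$ and $b$ converge. By Montel's theorem, we may also assume that the entire functions $\Phi_k,\Phi_{jk}$ of the alternatives converge locally uniformly. By Lemma \ref{ineq}, we may assume the same of the null curves on $\operatorname{Re}x>0$. We keep the same symbols for the limits.

Both sets of limiting curves are real analytic in $a\in\mathbb R$. They agree on $[0,1]$ because $d\to0$, and hence agree everywhere. On $\cH_1(0)$,
\[
\pi_+'(a)=\E\Big[\sum_k\beta_kr_kH_k(\tau)\,e^{-\sum_lr_lH_l(\tau)}\Big]\ge c\qquad(0\le a\le1).
\]
A limiting null with $b\le0$ would have nonincreasing total risk, so $b>0$. The common limiting curves therefore satisfy \eqref{low} for all $x>0$.

Put $\gamma_k=\beta_k/b$. As $x\downarrow0$, \eqref{rep} gives
\begin{equation}\label{tail}
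\pi_k\sim\mu_kx^{\gamma_k}\ \text{ with }\mu_k>0,\qquad g=o(\pi_+).
\end{equation}
Take $q=1/2$ in \eqref{low} and let $x\downarrow0$. The first inequality gives $\gamma_k\le1$ for all $k$, and the second gives $\min_k\gamma_k\ge1$. Thus every $\beta_k$ equals $b$, a contradiction.

For the last claim of Proposition \ref{sep}, repeat Step 4 with $P$ fixed. Its curves are real analytic by \eqref{rep}, and its total risk is strictly increasing. Monotone convergence gives $\Phi_k(r)\to\mu_k$ as $r\to0$. Given $U$ and the first diagnosis, the probability of a second tends to zero. As $\mu_j<\infty$, dominated convergence gives $g=o(\sum_jr_j)$. So \eqref{tail} holds, and the same contradiction follows.

\emph{Step 5: the test.} Write $W\xi\I\{A\le a\}=\int_0^{1/e_0}\I\{W\xi>y,\ A\le a\}dy$. For each $y$, the sample mean of the integrand is an empirical distribution function restricted to $[0,1]$. Its maximal deviation exceeds $z$ with probability at most $2e^{-2nz^2}$ (Massart, 1990), and so has mean at most $2/\sqrt n$. Thus
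\[
\E_P\,\hat d(P)\le\frac{2(K+1)}{e_0\sqrt n}
\]
for every model. By Markov's inequality, test \eqref{test} has level $\alpha$, and its power tends to one whenever $\sqrt n\inf_{\tilde P\in\cH_0}d(P,\tilde P)\to\infty$.

On $\cH_1(\rho)$ we have $\delta\ge\rho/2$ for every $b$. Take $\rho=n^{-1/2}e^{C\ell(n)}$ with $C>C_1$. For large $n$, Proposition \ref{sep} gives $\sqrt n\,d\ge\min\{c_1\sqrt n,\ e^{(C-C_1)\ell(n)}/2\}$, which tends to infinity. Consistency at fixed models follows from the last claim of that proposition. \qed

\subsection{Proofs of the lower bounds}

We use moment matching, a standard device reviewed by Wu and Yang (2020). Throughout, $x=e^{Ba}$.

\begin{lemma}\label{match}
Let $\phi(z)=\sum_j\phi_jz^j$ satisfy $1\le j!|\phi_j|\le2^j$ for $j\ge2$. Let $\Delta$ be analytic and $O(\rho)$ on a fixed complex neighborhood of $[1,e^B]$. For every $N\ge2$ there is a real function $v$ on $[0,1]$, when $\Delta$ is real on $[1,e^B]$, such that $\int v=0$, $\|v\|_\infty\le\rho C^NN!$ and
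\[
\Big|\int_0^1\phi(xu)v(u)du-\Delta(x)\Big|\le C\rho e^{-cN}
\]
on a smaller fixed neighborhood. Here the constants also depend on the neighborhood.
\end{lemma}

\begin{proof}
The Chebyshev series of $\Delta/x^2$ converges geometrically on a small ellipse around $[1,e^B]$. Truncating it gives a polynomial $\sum_{j=2}^Nt_jx^j$ within $C\rho e^{-cN}$ of $\Delta$ there, with $|t_j|\le\rho C^N$.

Let $v$ be the polynomial of degree at most $2N$ with $\int u^jv=t_j/\phi_j$ for $2\le j\le N$, and $\int u^jv=0$ for the other $j\in\{0,\dots,2N\}$. The orthonormal Legendre polynomials on $[0,1]$ of degree at most $2N$ have coefficients bounded by $C^N$. Expanding $v$ in them gives $\|v\|_\infty\le\rho C^NN!$.

The terms of $\int\phi(xu)v(u)du$ up to degree $2N$ reproduce the approximating polynomial. The rest sum to at most $\rho C^NN!/(2N)!\le\rho C^N/N!$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)(ii) and the lower bound in (c)]
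Divide the population into $K$ equally likely classes, independently of $X$. Class $k$ is at risk of subtype $k$ only. Each person has a total baseline hazard $\bar H\in[0,1]$ and a constant multiplier $\kappa\in\{1,2\}$, so persistence holds.

Under the alternative, $\bar H$ and $\kappa$ are independent and uniform in every class. We set $\beta_1=B-\rho$ and all other coefficients to $B$. For small $\rho$ this model lies in $\cH_1(\rho)$, since $\E H_k(\tau)=1/(2K)$. Under the null, all coefficients equal $B$, and only the law of $(\bar H,\kappa)$ in class 1 changes. Its density in $\bar H$ becomes $\frac12+v_0+v_1$ for $\kappa=1$ and $\frac12-v_1$ for $\kappa=2$.

Consider a person whose total hazard of a first diagnosis under the given dose is $z$. The probability of no tumor is $e^{-z}$. The probability of at most one tumor is $q_\kappa(z)$, where
\[
q_1(z)=(1+z)e^{-z},\quad q_2(z)=2e^{-z}-e^{-2z},\quad q_1(z)-q_2(z)=\sum_{j\ge2}(2^j-j-1)\frac{(-z)^j}{j!}.
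\]
Before perturbation, the class-1 averages of these two probabilities under the alternative exceed those under the null by functions $\Delta_0(x)$ and $\Delta_1(x)$. Both are analytic and $O(\rho)$ on $\Omega$.

Choose $v_0$ by Lemma \ref{match}, with $\phi(z)=e^{-z}$ and target $\Delta_0$. This changes the probability of at most one tumor by
\[
\Delta_2(x)=\Big(1-x\frac{d}{dx}\Big)\int_0^1e^{-xu}v_0(u)du .
\]
By Cauchy's estimate, $\Delta_2$ is $O(\rho)$ on a smaller fixed neighborhood, uniformly in $N$. Next choose $v_1$ by Lemma \ref{match}, with $\phi=q_1-q_2$ and target $\Delta_1-\Delta_2$. This does not change the probability of no tumor.

Take $N=\lfloor\ell(n)/4\rfloor$, so that $C^NN!\le n^{1/4+o(1)}$. For $\rho\le n^{-1/3}$ and large $n$, both perturbations are below $1/4$ in modulus. They integrate to zero, so the null model is well defined.

At every dose, the cell probabilities of $(Y,Z)$ now differ by $O(\rho e^{-cN})$. The possible cells are $(0,0)$, $(k,0)$ and $(k,k)$, and their probabilities are bounded below. The Kullback--Leibler divergence between the two samples of $(X,A,Y,Z)$ is therefore $O(n\rho^2e^{-2cN})$. It tends to zero for $\rho=n^{-1/2}e^{c'\ell(n)}$ with $0<c'<c/4$.

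It remains to make the event times uninformative. In both models, spread each person's hazard evenly over a window $[S,S+\zeta]$. Here $S$ is uniform on $[0,\tau/2]$ and $\log\zeta$ is uniform on $[-2m,-m]$, independently of each other and of everything else. When the events occur, the first is at time $S+\zeta E_1$ and the gap to the second is $\zeta E_2$, with $E_1,E_2\in(0,1]$. The joint law of $(X,A,Y,Z,E_1,E_2)$ does not involve $(S,\zeta)$ or $m$. Given these variables, the total variation distance between
\[
(S+\zeta E_1,\ \log\zeta+\log E_2)\quad\text{and}\quad(S,\ \log\zeta)
\]
is at most $2e^{-m}/\tau+\min(1,|\log E_2|/m)$. The second term is absent if only one event occurs. For fixed $n$ the mean of this bound tends to zero as $m\to\infty$, so we can choose $m$ to make it $o(1/n)$ in both models.

The full samples are then within $o(1)$ of each other in total variation, which proves (b)(ii). For (c), use the same construction with $\kappa\equiv1$ and no perturbation. The divergence is then $O(n\rho^2)$.
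\end{proof}

\subsection{Proof of Proposition \ref{sf}}

Write $z_j=e^{\beta_ja}H_j(\tau)$ and $z_j'=e^{\beta_ja'}H_j(\tau)$. The event $\{Y(a)=0,Y(a')=k\}$ requires $T_k(a')\le\tau<T_k(a)$ and $T_j(a)>\tau$ for all $j\ne k$. It is implied by the same conditions with $T_j(a')>\tau$. Given $U$, its probability therefore lies between
\[
(e^{-z_k}-e^{-z_k'})e^{-\sum_{j\ne k}z_j'}\quad\text{and}\quad(e^{-z_k}-e^{-z_k'})e^{-\sum_{j\ne k}z_j}.
\]
Both bounds are at most $\beta_k\epsilon$. Bounded convergence and \eqref{solitary} give
\begin{equation}\label{new}
\Pr\{Y(a)=0,Y(a')=k\}=\epsilon\beta_k\pi_{k0}+o(\epsilon).
\end{equation}

As $a'\downarrow a$, the time $T_j(a')$ increases to a limit that is at most $T_j(a)$ and has the same law. The limit therefore equals $T_j(a)$ almost surely. Finite onset times are almost surely distinct, so $\Pr\{Y(a')\ne Y(a)\}\to0$.

Nobody moves from subtype $k$ to no disease. Hence $\sface_D^{(k)}$ is \eqref{new} divided by $\Pr[Y(a),Y(a')\in\{0,k\}]$, which tends to $\pi_0+\pi_k$. Similarly, $\sface_{RR}^{(k)}-1$ is \eqref{new} divided by $\Pr\{Y(a)=Y(a')=k\}$, which tends to $\pi_k$.

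Net switching into $k$ is $\pi_k(a')-\pi_k(a)$ minus \eqref{new}. The stated expansion follows from \eqref{key} and $\pi_k-\pi_{k0}=\sum_j\pi_{kj}$.

Finally, someone who switches into $k$ has $T_j(a')\le\tau$ for some $j\ne k$. The probability that $Y(a')=k$ with no such $j$ is
\[
\E\big[(1-e^{-z_k'})e^{-\sum_{j\ne k}z_j'}\big]\ge\E\big[z_k'e^{-\sum_jz_j'}\big]=\pi_{k0}(a').
\]
Subtracting this from $\pi_k(a')$ proves \eqref{switch}. \qed

\end{document}
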